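# How Close to Optimal Are Correlators in Optical Receivers?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an optical receiver whose output consists of Poisson-timed pulses with random avalanche gains, in white Gaussian thermal noise. For impulsive pulses and no dark current, Merhav found the correlator with the best trade-off between the false-alarm (FA) and missed-detection (MD) exponents. We extend that solution to dark current and to pulses of finite width, and then compare it with *all* detectors, including the likelihood ratio test. We assume a bounded photon rate, a nonnegative time-limited pulse of bounded variation, and a gain that is geometric or has all exponential moments.

For bounded gains and no dark current, we determine the exact factor by which the thermal noise must be lowered for correlators to match the exponents of the best detector on every optical waveform. For unit gain it is $(e^\rho-1)/\rho$, where $\rho$ is the signal-to-noise ratio of one pulse. For geometric gains, a bound of the same form holds with an additional term that is exponentially small in $1/\rho$.

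With any dark current, no detector improves both exponents of the optimal correlator by more than $O(1/\Delta)$, where $\Delta$ is the pulse width and the charge and noise level are fixed. For step waveforms, we find the exact coefficient of $1/\Delta$ and a detector that approaches it.

## 1 Introduction and Background

A light detection and ranging (LIDAR) receiver must decide whether a weak reflection is present, often with little computing power. In direct detection, the signal available for this decision is

$$y(t)=\sum_k g_kh(t-t_k)+n(t).\tag{1}$$

Here $\{t_k\}$ are Poisson arrival times, $\{g_k\}$ are the gains of an avalanche photodiode, $h$ is the response to one electron, and $n$ is white Gaussian noise of spectral density $N_0/2$. The likelihood ratio is an average over all configurations of arrivals and gains. Overlapping pulses interact in this average, and no usable closed form is known.

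Early work therefore approximated the likelihood ratio test (LRT). Foschini, Gitlin and Salz [1] treated the limits of low and high signal-to-noise ratio (SNR). Kadota [2], and Hero [3] for timing estimation, neglected the overlaps. Other authors fixed a linear receiver, such as the integrate-and-dump filter [4] or the optical matched filter [5].

Our starting point is the work of Merhav [6]. For $h$ proportional to an impulse and no dark current, he found the waveform $w$ for which thresholding $\int wy$ gives the best FA–MD exponent trade-off. The problem with dark current was formulated there but not fully solved. Merhav [7] and Marciano and Merhav [8] went on to discrete-time models with non-Gaussian noise, where they also optimized the signal and added an energy term.

These results establish optimality within a prescribed class, and leave open how much is lost by using that class. The near-optimality theory of Goldenshluger, Juditsky and Nemirovski [9] does not answer this question, because it requires the class to contain the log-likelihood ratio.

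In this paper we bound the loss, and determine it exactly in two senses. Under the assumptions of Section 2, the results are as follows.

1. We characterize the optimal correlator with dark current and finite pulse width (Theorems 1 and 3(a)).

2. Suppose that there is no dark current and the gains are bounded. Then, on every waveform and at every FA exponent, the LRT at noise level $N_0$ has no better MD exponent than the optimal correlator at noise level $N_0/\tau$, where
$$\tau=\frac{\mathbf E\{e^{\rho gg'}-1\}}{\rho\,(\mathbf Eg)^2},\qquad \rho=\frac2{N_0}\int h^2(t)\,dt,$$
and $g,g'$ are independent gains. No smaller factor has this property. Unbounded gains are covered with an explicit tail term (Theorem 2).

3. With any dark current and any waveform, no detector improves both exponents by more than $O(1/\Delta)$, where $\Delta$ is the pulse width (Theorem 3(b)).

4. For step waveforms, the best MD exponent over all detectors exceeds that of the best correlator by an explicit constant divided by $\Delta$, up to $o(1/\Delta)$ as $\Delta\to\infty$ (Theorem 4).

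The second result is the main one. Its proof uses Kailath's estimator–correlator formula [10] to build a converse. The causal estimate in that formula is never computed, since a sharp bound on its energy suffices. Causal estimates were used in Chernoff-type error bounds by Evans [11] and by Hibey, Snyder and van Schuppen [12]. We do not obtain a formula for the LRT exponents at a fixed pulse width, and the sharp factor $\tau$ is proved only without dark current.

Section 2 specifies the model, and Section 3 derives the optimal correlator. Section 4 gives the converse bounds, first without and then with dark current. Section 5 treats wide pulses.

## 2 The Signal Model

Arrivals occur in $[0,T]$. Their rate is the dark current $\lambda_d\ge0$ under $\mathcal H_0$, and a measurable waveform $\lambda(t)\in[\lambda_d,\lambda_{\max}]$ under $\mathcal H_1$, where $\lambda_{\max}>\lambda_d$. Put $\Lambda=\int_0^T\lambda(t)\,dt$.

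The gains are i.i.d. positive integers, with mean $\bar g$ and moment generating function $M(s)=\mathbf Ee^{sg}$. They are either geometric,
$$\Pr\{g=j\}=(e^\zeta-1)e^{-\zeta j},\qquad j\ge1,$$
as in [6], or such that $M$ is finite everywhere, in which case we set $\zeta=\infty$. Arrivals, gains and noise are independent.

The pulse is $h(t)=(q/\Delta)\phi(t/\Delta)$, where $q$ is the electron charge. The shape $\phi\ge0$ has bounded variation, vanishes outside $[0,1]$, and integrates to one. We observe (1) on $[0,T+\Delta]$, with $T\ge\max\{1,\Delta\}$.

The impulse $h=q\delta$ is denoted by $\Delta=0$, and we allow it only when discussing correlators. An unrestricted detector could read every impulse off the jumps of $\int_0^ty$, so a comparison with the LRT must use the true pulse.

We normalize the observation to $Y=\sqrt{2/N_0}\,y=X+N$, where $N$ is standard white noise. An arrival at time $t$ with gain $g$ contributes the pulse $x=x_{t,g}=\sqrt{2/N_0}\,g\,h(\cdot-t)$ to $X$. With $L^2$ norms and inner products, set
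$$a=q\sqrt{2/N_0},\qquad \rho=\|x_{t,1}\|^2=a^2\|\phi\|^2/\Delta .$$

For a finite measure $\mu$ on pairs $(t,g)$, with total mass $|\mu|$, let $X_\mu$ be the sum of the pulses of a Poisson process of intensity $\mu$. Let $m(\mu)=\int x\,d\mu$ be its mean, and let $Q_\mu$ be the law of $X_\mu+N$. Thus $Q_0$ is the law of pure noise. Under $\mathcal H_i$, the intensity is denoted by $\nu_i$ and expectation by $\mathbf E_i$.

We use three standard facts [13]. First,
$$\ln\mathbf Ee^{\langle v,X_\mu\rangle}=\int(e^{\langle v,x\rangle}-1)\,d\mu .\tag{2}$$
Second, tilting $Q_\nu$ by $e^{\langle v,Y\rangle}$ gives the law of $X_\mu+v+N$, where $d\mu=e^{\langle v,x\rangle}d\nu$. Third, let $z=d\mu/d\nu$, and let $\ell_{\mu/\nu}$ be the log-likelihood ratio between the two Poisson processes. Under $\mu$, it has variance $\int\ln^2z\,d\mu$ and mean
$$D(\mu\|\nu)=\int(z\ln z-z+1)\,d\nu .$$

The exponent of an error probability $P$ is $\liminf_{T\to\infty}(-T^{-1}\ln P)$. Detectors may be randomized, with the randomness adjoined to the observation. Constants $c$ and $O(\cdot)$ may depend on the fixed parameters of the problem, but not on $T$ or on the waveform. Terms containing $\lambda_d$ are omitted when $\lambda_d=0$.

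## 3 Signal Detection by Correlation

Fix $0<\alpha<1$ and put $\bar\alpha=1-\alpha$. For $w\in L^2$, define $u$ by $\langle w,x_{t,g}\rangle=gu(t)$. By (2),

$$\begin{aligned}\Phi_\alpha(w)&:=-\bar\alpha\ln\mathbf E_0e^{\alpha\langle w,Y\rangle}-\alpha\ln\mathbf E_1e^{-\bar\alpha\langle w,Y\rangle}\\&=\int_0^T\big\{\bar\alpha\lambda_d[1-M(\alpha u)]+\alpha\lambda[1-M(-\bar\alpha u)]\big\}\,dt-\frac{\alpha\bar\alpha}2\|w\|^2 .\end{aligned}\tag{3}$$

Let $C(\alpha)=\sup_w\Phi_\alpha(w)$.

**Theorem 1.** *Let $\Delta\ge0$ and $\lambda_d\ge0$. The functional $\Phi_\alpha$ has a unique maximizer $w=w_\alpha$, and it satisfies*
$$w=m(\mu_1)-m(\mu_0),\qquad d\mu_0=e^{\alpha gu(t)}d\nu_0,\quad d\mu_1=e^{-\bar\alpha gu(t)}d\nu_1 .\tag{4}$$
*Comparing $\langle w,Y\rangle$ with $\theta=\langle w,m(\mu_0)+\alpha w\rangle$ gives $P_{\rm FA}\le e^{-A_0}$ and $P_{\rm MD}\le e^{-A_1}$, where*
$$A_0=D(\mu_0\|\nu_0)+\frac{\alpha^2}2\|w\|^2,\qquad A_1=D(\mu_1\|\nu_1)+\frac{\bar\alpha^2}2\|w\|^2 .\tag{5}$$
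*For $\Delta=0$, we have $w=u/a$, where $u(t)\ge0$ is the unique solution of*
$$\lambda(t)M'(-\bar\alpha u)-\lambda_dM'(\alpha u)=u/a^2 .\tag{6}$$

*Proof.* For $\Delta=0$, we maximize (3) pointwise. The integrand is strictly concave in $u$. Its derivative is nonnegative at zero and tends to $-\infty$ at the right end of its domain. This gives (6), which is (4) in this case. It also gives the bounds, uniform in $\alpha$,
$$0\le u\le a^2\lambda_{\max}\bar g,\qquad \lambda_dM'(\alpha u)\le\lambda_{\max}\bar g .\tag{7}$$

For $\Delta>0$, the functional is strongly concave, bounded above and, by Fatou's lemma, upper semicontinuous. Hence it has a unique maximizer. Setting the gradient to zero yields (4), provided that $\alpha u<\zeta$ (if $\lambda_d>0$) and $-\bar\alpha u<\zeta$ throughout $[0,T]$.

If $\lambda_d=0$, then $\Phi_\alpha(|w|)\ge\Phi_\alpha(w)$, so $w\ge0$ and the proviso holds. It remains to treat geometric gains with $\lambda_d>0$.

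Bounded variation gives $\|h(\cdot-t)-h(\cdot-t')\|^2\le c|t-t'|$. Hence $|u(t)-u(t')|\le H|t-t'|^{1/2}$ for some $H>0$. Also $M'(s)\ge c(\zeta-s)^{-2}$ on $[0,\zeta)$. Suppose that $\alpha u(t_0)=\zeta-\delta$, and that $u\ge0$ on an interval $\mathcal I$ with endpoint $t_0$. Then
$$\int_{\mathcal I}M'(\alpha u)\,dt\ge\frac c2\int_0^{|\mathcal I|}\frac{ds}{\delta^2+H^2s}.\tag{8}$$
Finiteness of $\Phi_\alpha(w)$ forces $\alpha u\le\zeta$. If equality held somewhere, (8) would be infinite. Monotone convergence would then give $\frac d{ds}\Phi_\alpha(sw)\to-\infty$ as $s\uparrow1$, contradicting maximality. The same argument applies to $-\bar\alpha u$, since $\lambda\ge\lambda_d$.

Finally, (4) shows that $\theta$ also equals $\langle w,m(\mu_1)-\bar\alpha w\rangle$. Substitution in (2) gives
$$\alpha\theta-\ln\mathbf E_0e^{\alpha\langle w,Y\rangle}=A_0,\qquad -\bar\alpha\theta-\ln\mathbf E_1e^{-\bar\alpha\langle w,Y\rangle}=A_1 .$$
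The error bounds are the corresponding Chernoff bounds. ∎

*Remark.* For $\lambda_d=0$ and geometric gains, (6) gives the waveform of [6, Section 3.1]. An equation of the same type, for additive non-Gaussian noise, appears in [8, Theorem 1]. For unit gain, (6) reads
$$\lambda(t)=\lambda_de^{u}+ue^{\bar\alpha u}/a^2 .$$
The logarithmic relation stated in [6, Section 3.2] is thus the limit $N_0\to0$ of the exact one.

We next describe the curve traced by $(A_0,A_1)$. Apply the inequality $\int(1-e^z)d\nu\le D(\mu\|\nu)-\int z\,d\mu$ to both Poisson terms in (3), and maximize the resulting quadratic in $w$. For *any* $\mu_0,\mu_1$ with means in $L^2$, this gives
$$C(\alpha)\le\bar\alpha D(\mu_0\|\nu_0)+\alpha D(\mu_1\|\nu_1)+\frac{\alpha\bar\alpha}2\|m(\mu_1)-m(\mu_0)\|^2 .\tag{9}$$
Using (9) at $\alpha'$, with the measures (4) that belong to $\alpha$, we obtain
$$C(\alpha')\le(1-\alpha')A_0(\alpha)+\alpha'A_1(\alpha)-\tfrac12(\alpha-\alpha')^2\|w_\alpha\|^2,\tag{10}$$
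with equality at $\alpha'=\alpha$.

Thus $C$ is concave. At $\alpha$ it is touched from below by the differentiable function $\alpha'\mapsto\Phi_{\alpha'}(w_\alpha)$, so it is continuously differentiable. Therefore $A_0=C-\alpha C'$ and $A_1=C+\bar\alpha C'$ are continuous. Taking $\mu_i=\nu_i$ in (9) shows that $A_0\to0$ as $\alpha\to0$, and $A_1\to0$ as $\alpha\to1$.

Define
$$F(r)=\sup_{0<\alpha<1}\frac{C(\alpha)-\bar\alpha r}{\alpha},\qquad r>0 .$$
By (10), $F(A_0(\alpha))=A_1(\alpha)$, and $F=0$ beyond the range of $A_0$. So for every $r$, some correlator has $P_{\rm FA}\le e^{-r}$ and $P_{\rm MD}\le e^{-F(r)}$. Theorem 3(a) will show that this trade-off is exponentially tight among correlators.

## 4 Converse Bounds for General Detectors

Both converses construct a random signal that is not too unlikely under either hypothesis. The following lemma measures this. It is a form of the familiar bound on relative entropy by the energy of an adapted drift (see, e.g., [14]). Write $\operatorname{dev}(Z)=\mathbf E|Z-\mathbf EZ|$. This quantity is subadditive and is at most the standard deviation.

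**Lemma 1.** *Let $N$ be white noise relative to some filtration, and let the points of $X_\mu$ be known at time zero, with $D(\mu\|\nu)<\infty$. Let $V$ be progressively measurable, with $\mathbf E\|V\|^2<\infty$. Put*
$$\ell=\ell_{\mu/\nu}+\langle V,N\rangle+\tfrac12\|V\|^2,$$
*where $\langle V,N\rangle$ is an Itô integral. If $X_\mu+N+V\in\mathcal A$ with probability at least $1/2$, then*
$$-\ln Q_\nu(\mathcal A)\le D(\mu\|\nu)+\tfrac12\mathbf E\|V\|^2+2\operatorname{dev}(\ell)+\ln4 .$$

*Proof.* Stop $V$ when its energy reaches $n$. By Girsanov's theorem, the weight $e^{-\langle V,N\rangle-\|V\|^2/2}$ then makes $N+V$ a white noise independent of the points. Change the Poisson intensity as well, and let $n\to\infty$. Fatou's lemma gives
$$Q_\nu(\mathcal A)\ge\mathbf E\{e^{-\ell}\,1_{\mathcal A}(X_\mu+N+V)\}.$$
Since $\mathbf E(\ell-\mathbf E\ell)^+=\operatorname{dev}(\ell)/2$, the event $\ell>\mathbf E\ell+2\operatorname{dev}(\ell)$ has probability at most $1/4$. Hence $Q_\nu(\mathcal A)\ge\frac14e^{-\mathbf E\ell-2\operatorname{dev}(\ell)}$. ∎

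### 4.1 The Case of Zero Dark Current

Let $F_\tau$ denote the function $F$ computed at noise level $N_0/\tau$. For $G\le\infty$ with $\Pr\{g\le G\}>0$, define
$$\tau_G=\frac{\mathbf E\{(e^{\rho gg'}-1)\,1(g\le G,\ g'\le G)\}}{\rho\,[\mathbf E\{g\,1(g\le G)\}]^2}.$$

**Theorem 2.** *Let $\lambda_d=0$ and $\Delta>0$.*

*(a) For every finite $G$ there is a constant $c$ with the following property. For all $T$, all waveforms and all $r>0$, every detector with $P_{\rm FA}\le e^{-r-c\sqrt T}$ satisfies*
$$-\ln P_{\rm MD}\le F_{\tau_G}(r)+\Lambda\Pr\{g>G\}+c\sqrt T .\tag{11}$$

*(b) For every $0<\tau<\tau_\infty$ there are a periodic waveform and numbers $E>E'>0$ such that, whenever $T$ is a multiple of the period, the LRT has $P_{\rm FA},P_{\rm MD}\le e^{-ET}$, while $F_\tau(E'T)\le E'T$.*

For bounded gains, take $G$ to be the largest gain. The tail term then vanishes, and $\tau_\infty$ is exactly the smallest factor for which (11) holds.

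The key estimate follows. Its kernel $e^{\langle x,x'\rangle}-1$ is familiar from second-moment calculations for Gaussian mixtures [15]. Here the likelihood ratio has infinite second moment, so we work directly with its logarithm and raise the intensity gradually. Interpolation in a Poisson intensity is also used for diluted spin systems [16].

**Lemma 2.** *Let $\mu$ be a finite measure with bounded gains. Put $f=\ln(dQ_\mu/dQ_0)$ and*
$$\kappa(x)=\int(e^{\langle x,x'\rangle}-1)\,\mu(dx').$$
*Then, for $Y=X_\mu+N$,*
$$\mathbf Ef(Y)\le\frac12\int\kappa\,d\mu,\qquad \operatorname{Var}f(Y)\le\mathbf E\|X_\mu\|^2+\int(\kappa^2+2\kappa)\,d\mu .$$

*Proof.* For $0\le s\le1$, let $Y_s=X_{s\mu}+N$, and define
$$f_s(y)=\ln\mathbf E\exp\{\langle X_{s\mu},y\rangle-\|X_{s\mu}\|^2/2\},\qquad D_s=\mathbf Ef_s(Y_s).$$
Then $f_1=f$ and $D_0=0$. For a nonnegative $v\in L^2$, Bayes' rule gives
$$f_s(y+v)-f_s(y)=\ln\mathbf E\{e^{\langle v,X_{s\mu}\rangle}\mid Y_s=y\}\ge0 .\tag{12}$$
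By Jensen's inequality and (2), the mean of (12) under $Q_{s\mu}$ is at most $s\int(e^{\langle v,x\rangle}-1)\,d\mu$.

Let $s'=s-1/n\ge0$, and let $Z$ be an independent copy of $X_{\mu/n}$. Then $Y_{s'}+Z$ has law $Q_{s\mu}$. In particular, $Q_{s'\mu}\le e^{|\mu|/n}Q_{s\mu}$. Nonnegativity of relative entropy gives $D_{s'}\ge\mathbf Ef_s(Y_{s'})$. Consequently,
$$\begin{aligned}D_s-D_{s'}&\le\mathbf E\{f_s(Y_{s'}+Z)-f_s(Y_{s'})\}\\&\le e^{|\mu|/n}\,s\,\mathbf E\int(e^{\langle Z,x\rangle}-1)\,d\mu\\&=e^{|\mu|/n}\,s\int(e^{\kappa/n}-1)\,d\mu .\end{aligned}$$
The second step uses the nonnegativity in (12) to replace $Q_{s'\mu}$ by $Q_{s\mu}$. Sum over $s=1/n,2/n,\dots,1$ and let $n\to\infty$. Since $\kappa$ is bounded, the first claim follows.

The Gaussian and Poisson Poincaré inequalities ([17], [13, Chapter 18]), applied to the independent noise and points, state that
$$\operatorname{Var}f(Y)\le\mathbf E\|\nabla f(Y)\|^2+\int\mathbf E[f(Y+x)-f(Y)]^2\,d\mu .$$
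By (12), $\nabla f(Y)=\mathbf E\{X_\mu\mid Y\}$, so the first term is at most $\mathbf E\|X_\mu\|^2$.

The variable $U=f(Y+x)-f(Y)$ is nonnegative, and $\mathbf Ee^U=e^{\kappa(x)}$. The function $\ln^2z+2\ln z$ is concave on $z\ge1$. Hence $\mathbf EU^2\le\mathbf E(U^2+2U)\le\kappa^2+2\kappa$. ∎

*Proof of Theorem 2(a).* Write $\tau=\tau_G$ and fix $\alpha$. Apply Theorem 1 at noise level $N_0/\tau$, where the normalized pulses are $\sqrt\tau\,x$. This gives $d\mu_1=e^{-gv(t)}d\nu_1$ with $v\ge0$, and
$$A_0=\frac{\alpha^2\tau}2\|m(\mu_1)\|^2,\qquad A_1=D(\mu_1\|\nu_1)+\frac{\bar\alpha^2\tau}2\|m(\mu_1)\|^2 .$$
Here and below, $x$ and $m$ refer to the true noise level.

Let $\mu$ be the restriction of $\mu_1$ to $g\le G$. Then
$$0\le m(\mu)\le m(\mu_1),\qquad D(\mu\|\nu_1)\le D(\mu_1\|\nu_1)+\Lambda\Pr\{g>G\}.$$

*Step 1: the kernel.* Fix $t,t'$, and let $R=\langle x_{t,1},x_{t',1}\rangle\in[0,\rho]$. The function $\varphi(z)=(e^z-1)/z$ is increasing, so
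$$e^{gg'R}-1\le gg'R\,\varphi(\rho gg').$$
The average of $\varphi(\rho gg')$ over $g,g'\le G$, with weights proportional to $gg'\Pr\{g\}\Pr\{g'\}$, equals $\tau$. Multiplying the weights by $e^{-gv(t)-g'v(t')}$ keeps the two gains independent and makes each stochastically smaller. This cannot raise the average. Integrating over $t,t'$ yields
$$\int\kappa\,d\mu\le\tau\|m(\mu)\|^2\le\tau\|m(\mu_1)\|^2 .\tag{13}$$

*Step 2: the causal estimate.* Let $Y=X_\mu+N$, and let $\hat X(t)$ be the conditional mean of $X_\mu(t)$ given the past of $Y$. For a finite-mean-energy signal independent of the noise, the innovation $I=Y-\hat X$ is white noise relative to the filtration of $Y$, and [10]
$$f(Y)=\langle\hat X,I\rangle+\tfrac12\|\hat X\|^2 .\tag{14}$$
Take expectations and use Lemma 2 and (13). This gives
$$\mathbf E\|\hat X\|^2\le\tau\|m(\mu_1)\|^2 .\tag{15}$$

*Step 3: fluctuations.* We have $|\mu|\le\lambda_{\max}T$ and $m(\mu)\le aG\lambda_{\max}$. Hence
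$$\mathbf E\|X_\mu\|^2=O(T),\qquad \kappa(x)\le e^{\rho G^2}\langle x,m(\mu)\rangle=O(1).$$
By Lemma 2, $\operatorname{Var}f(Y)=O(T)$. The Itô integrals $\langle\hat X,I\rangle$ and $\langle\hat X,N\rangle$ have variance $\mathbf E\|\hat X\|^2=O(T)$. By (14), $\operatorname{Var}\|\hat X\|^2=O(T)$ as well. Finally, $\operatorname{Var}\ell_{\mu/\nu_1}\le\Lambda$, because $z^2e^{-z}\le1$ for $z\ge0$. All these bounds are uniform in $\alpha$.

*Step 4: a signal with two representations.* Present the detector with
$$Y^*=I+\alpha\hat X=X_\mu+N-\bar\alpha\hat X .$$
Suppose that it chooses $\mathcal H_1$ with probability at least $1/2$. Apply Lemma 1 to the first representation, with no points, noise $I$ and drift $\alpha\hat X$. By (15) and Step 3,
$$-\ln P_{\rm FA}\le A_0+c'\sqrt T .$$
Otherwise, apply Lemma 1 to the second representation. Use the filtration generated by all the points and the past of $N$, and the drift $-\bar\alpha\hat X$. This gives
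$$-\ln P_{\rm MD}\le A_1+\Lambda\Pr\{g>G\}+c'\sqrt T .$$

Take $c>c'$. If $A_0(\alpha)=r$ for some $\alpha$, the first alternative is excluded and the second is (11). If there is no such $\alpha$, then $A_0(\alpha)<r$ for all $\alpha$, and (11) follows by letting $\alpha\to1$. ∎

*Proof of Theorem 2(b).* Let the waveform consist of flashes of duration $\eta$ and rate $\epsilon/\eta$, repeated with period $\eta+\Delta$. Different periods give independent observations.

Let $\pi$ be the law of the pulse of one arrival in a flash. By Fatou's lemma, we can fix $\eta$ so small that
$$S:=\iint(e^{\langle x,x'\rangle}-1)\,d\pi\,d\pi>\tau\rho\bar g^2 .$$
The value $S=\infty$ is allowed.

The likelihood ratio of one period is $\mathcal L=e^{-\epsilon}(1+\epsilon\mathcal L_1)$, up to a remainder of $L^1(Q_0)$ norm at most $\epsilon^2$. Here
$$\mathcal L_1=\int e^{\langle x,Y\rangle-\|x\|^2/2}\,d\pi,\qquad \mathbf E_0(\mathcal L_1-1)^2=S .$$
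Thus $(\sqrt{\mathcal L}-1)/\epsilon\to(\mathcal L_1-1)/2$ in probability. Since $-\ln\mathbf E_0\sqrt{\mathcal L}\ge\frac12\mathbf E_0(\sqrt{\mathcal L}-1)^2$, Fatou's lemma gives
$$\liminf_{\epsilon\to0}\epsilon^{-2}\big(-\ln\mathbf E_0\sqrt{\mathcal L}\big)\ge S/8 .$$

Fix $\epsilon\le\eta\lambda_{\max}$ so that
$$r_1:=-\ln\mathbf E_0\sqrt{\mathcal L}>r_2:=\epsilon^2\tau\rho\bar g^2/8 .$$
Over $n$ periods, the LRT with threshold one has both error probabilities at most $e^{-nr_1}$. At noise level $N_0/\tau$, (9) with $\mu_i=\nu_i$ gives $C(\alpha)\le\tau\|m(\nu_1)\|^2/8\le nr_2$ for every $\alpha$. Hence $F_\tau(nr_2)\le nr_2$. ∎

*Example 1.* For unit gain, $\tau_\infty=(e^\rho-1)/\rho$, which is about $2.17\rho$ dB for small $\rho$. A rectangular pulse of width 1 ns, with $\sqrt{N_0}=2\ \mathrm{pA}/\sqrt{\mathrm{Hz}}$, has $\rho\approx1.3\times10^{-5}$. Replacing the optimal correlator by the LRT is then worth less than $3\times10^{-5}$ dB of thermal noise, whatever the waveform.

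*Example 2.* For geometric gains, $\tau_\infty=\infty$. By part (b), no finite factor works for all waveforms without a tail term. That term can nevertheless be made very small. For $G=\zeta/\rho$ and $\rho\to0$,
$$\tau_G=1+\frac\rho2\Big(\frac{\mathbf Eg^2}{\bar g}\Big)^2+O(\rho^2),\qquad \Pr\{g>G\}\le e^{\zeta-\zeta^2/\rho}.$$
The expansion follows from Taylor's theorem, because $\rho gg'\le\zeta(g+g')/2$ for $g,g'\le G$. With the receiver of Example 1, $\zeta=0.1$ and $G=1000$, the factor is about $0.011$ dB and the tail probability is $e^{-100}$.

### 4.2 The Case of Arbitrary Dark Current

We now use the quantities of Theorem 1 at the true noise level.

**Theorem 3.** *Let $\lambda_d\ge0$ and fix $\alpha$. Consider the statement*
$$-\ln P_{\rm FA}\le A_0+\frac{\alpha^2}2J+c\sqrt T\quad\text{or}\quad-\ln P_{\rm MD}\le A_1+\frac{\bar\alpha^2}2J+c\sqrt T .\tag{16}$$
*There is a constant $c$ such that, for all $T$ and all waveforms:*

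*(a) if $\Delta\ge0$, every correlator satisfies (16) with $J=0$;*

*(b) if $\Delta>0$, every detector satisfies (16) with*
$$J=\rho\int g^2\,d|\mu_1-\mu_0|\le\frac{ba^2\|\phi\|^2}{\Delta}\,T,$$
*where $b$ does not depend on $\Delta$, $T$ or the waveform.*

We first show that the tilted intensities (4) stay bounded.

**Lemma 3.** *For fixed $\alpha$ there is a constant $b$, independent of $\Delta$, $T$ and the waveform, such that on $[0,T]$,*
$$\lambda_dM^{(4)}(\alpha u(t))+\lambda(t)M^{(4)}(-\bar\alpha u(t))\le b .$$

*Proof.* For $\Delta=0$, use (7). For $\lambda_d=0$, use $u\ge0$. In the remaining case, the equations linking $u$ and $w$ are invariant under a rescaling of time, so we may take $\Delta=1$ and $T\ge1$. They read
$$u(t)=a\int w(s)\phi(s-t)\,ds,\qquad w=a\,\phi*\big\{1_{[0,T]}[\lambda M'(-\bar\alpha u)-\lambda_dM'(\alpha u)]\big\}.$$

Define
$$W=\max_t\|w\|_{L^2[t,t+1]},\qquad \vartheta_0=\min\{1,\zeta/2\},\qquad \epsilon=\frac{\vartheta_0}{1+2a\|\phi\|W},$$
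and let $\psi(s)=e^{-\epsilon|s-t_0|}$. For $|s-t|\le1$ we have $|\psi(s)/\psi(t)-1|\le2\epsilon$. Therefore
$$a\int\psi(s)w(s)\phi(s-t)\,ds=\psi(t)[u(t)+\vartheta(t)],\qquad|\vartheta|\le\vartheta_0 .$$
Multiply the equation for $w$ by $\psi w$ and integrate:
$$\int\psi w^2+\int_0^T\psi\lambda_d(u+\vartheta)M'(\alpha u)+\int_0^T\psi\lambda(-u-\vartheta)M'(-\bar\alpha u)=0 .\tag{17}$$

The second integrand is nonnegative for $u\ge\vartheta_0$. For $u\le\vartheta_0$ it is at least $-c\psi$, because $M'(\vartheta_0)<\infty$ and $zM'(-z)\le1$ for $z\ge0$. By symmetry, the third integrand is also at least $-c\psi$. Hence $\int\psi w^2\le c/\epsilon$.

Choose $t_0$ to attain the maximum defining $W$. Then $W^2\le c(1+W)$. It follows that $W$, $1/\epsilon$, $\sup|u|$ and the Hölder constant $H$ of $u$ are uniformly bounded. This completes the proof if $\zeta=\infty$.

For geometric gains, suppose that $\alpha u(t_0)=\zeta-\delta$ with $\delta\le\zeta/8$. On an interval $\mathcal I\subset[0,T]$ of fixed length with endpoint $t_0$, we have $u\ge3\zeta/4$, and so $u+\vartheta\ge\zeta/4$. Then (17), centered at this $t_0$, gives $\int_{\mathcal I}M'(\alpha u)\le c$. By (8), $\delta$ is bounded away from zero. The same reasoning keeps $-\bar\alpha u$ away from $\zeta$. ∎

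*Proof of Theorem 3.* Let $\Pi$ be the projection onto the correlator's waveform in (a), and the identity in (b). In both cases the decision depends only on $\Pi Y$.

Couple $X_{\mu_0}$ and $X_{\mu_1}$ by letting them share the points of a Poisson process of intensity $\min\{\mu_0,\mu_1\}$, with the remaining points independent. The unshared points have total intensity $\sigma=|\mu_1-\mu_0|$. By (4),
$$Z=\Pi(X_{\mu_1}-X_{\mu_0}-w)$$
has mean zero, and $\mathbf E\|Z\|^2=J_\Pi:=\int\|\Pi x\|^2d\sigma$. With $N$ independent of the points, set
$$Y_0=X_{\mu_0}+N+\alpha(w+Z),\qquad Y_1=X_{\mu_1}+N-\bar\alpha(w+Z).$$
Then $\Pi Y_0=\Pi Y_1$, so the detector makes the same decision on both.

If it chooses $\mathcal H_1$ with probability at least $1/2$, apply Lemma 1 to $Y_0$ and $\nu_0$. Otherwise, apply it to $Y_1$ and $\nu_1$. The leading terms are $A_0+\alpha^2J_\Pi/2$ and $A_1+\bar\alpha^2J_\Pi/2$, respectively.

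It remains to bound $\operatorname{dev}(\ell)$. Up to a constant, $\ell$ is a combination, with coefficients in $[-1,1]$, of
$$\langle w,X_{\mu_i}\rangle,\qquad\langle w,Z\rangle,\qquad\langle w+Z,N\rangle,\qquad\|Z\|^2 .$$
Lemma 3, the inequality $g\ge1$ and Young's convolution inequality give
$$\|w\|^2\le a^2b^2T,\qquad\int\langle v,x\rangle^2d(\mu_0+\mu_1)\le a^2b\|v\|^2\quad(v\in L^2).$$
The first three variables therefore have variance $O(T+J_\Pi)$.

In (a), $J_\Pi\le a^2b$ and $\operatorname{dev}\|Z\|^2\le2J_\Pi$. Both are absorbed into $c\sqrt T$.

In (b), $J_\Pi=J\le b\rho T$. The Poisson cumulant formula gives
$$\operatorname{Var}\|Z\|^2=2\iint\langle x,x'\rangle^2d\sigma\,d\sigma+\int\|x\|^4d\sigma\le2a^2bJ+\rho^2bT=O(T).\qquad∎$$

## 5 The Exact Loss for Wide Pulses

We now consider step waveforms. Divide $[0,T]$ into finitely many consecutive intervals of lengths $p_jT$, with $p_j>0$. On these, $\lambda(t)$ takes fixed values $\lambda^{(j)}$, not all equal to $\lambda_d$.

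Fix $\alpha$, and let $u_j$ solve (6) at level $\lambda^{(j)}$. Let $E_{\rm FA}=A_0/T$ and $E_{\rm MD}=A_1/T$ be computed for $\Delta=0$; they do not depend on $T$. Put
$$\beta_{0j}=a^2\lambda_dM''(\alpha u_j),\qquad\beta_{1j}=a^2\lambda^{(j)}M''(-\bar\alpha u_j).$$
With $\hat\phi(\omega)=\int\phi(t)e^{-i\omega t}dt$, define
$$\Psi(\beta)=\frac1{2\pi}\int_{-\infty}^\infty\ln(1+\beta|\hat\phi(\omega)|^2)\,d\omega,$$
$$\Gamma=\frac12\sum_jp_j\big[\Psi(\alpha\beta_{0j}+\bar\alpha\beta_{1j})-\alpha\Psi(\beta_{0j})-\bar\alpha\Psi(\beta_{1j})\big].$$

**Theorem 4.** *For such a step waveform, require an FA exponent of at least $E_{\rm FA}$. For every $\Delta$, the best MD exponent among correlators is $E_{\rm MD}$. The supremum of the MD exponent over all detectors is*
$$E^*(\Delta)=E_{\rm MD}+\frac{\Gamma}{\alpha\Delta}+o\Big(\frac1\Delta\Big),\qquad\Delta\to\infty .$$

Since $\Psi$ is strictly concave, $\Gamma>0$ unless $\beta_{0j}=\beta_{1j}$ for all $j$. In particular, $\Gamma>0$ without dark current. It is also positive for unit gain, where $\beta_{1j}-\beta_{0j}=u_j$. The order $1/\Delta$ in Theorem 3(b) therefore cannot be improved.

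For two laws $P_0,P_1$, we call $B(\alpha)=-\ln\int dP_0^{\bar\alpha}dP_1^{\alpha}$ their Chernoff function. We use the Hoeffding converse in the following form [18], [19]. Suppose that the observations are independent and of finitely many types. Type $j$ occurs $(n_j+o(1))T$ times and has mutually absolutely continuous laws with Chernoff function $B_j$. Then an FA exponent of at least $E>0$ permits an MD exponent of at most
$$\sup_{0<\alpha'<1}\frac{\sum_jn_jB_j(\alpha')-(1-\alpha')E}{\alpha'} .\tag{18}$$

*Proof.* For $\Delta=0$, write $C(\alpha')/T=\sum_jp_jc_j(\alpha')$, where $c_j$ is the pointwise maximum in (3) at level $j$.

*Step 1: correlators.* For $\Delta>0$, inserting the impulse solution $w$ in (3) changes its value by only $O(1)$, because of the jumps and endpoints. In the other direction, (9) with the impulse measures, together with Young's inequality, shows that $C$ is at most its value at $\Delta=0$.

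Hence $C/T\to\sum_jp_jc_j$ for every $\Delta$. By concavity the derivatives converge too, and so does $(A_0,A_1)/T$ at every $\alpha'$. By (10), the limiting FA exponent is strictly increasing in $\alpha'$. Theorem 1 at $\alpha$, and Theorem 3(a) with $\alpha'\uparrow\alpha$, now prove the first assertion.

*Step 2: independent blocks.* Take $\Delta$ as the unit of time, by a unitary dilation of $L^2$. The pulses become $\Delta^{-1/2}ag\,\phi(\cdot-t)$, and the rates are multiplied by $\Delta$.

Fix $L\ge2$, and cut each interval of constancy into blocks of length $L$. There are $p_jT/(L\Delta)+O(1)$ blocks at level $j$. Under either hypothesis, the leftover pieces contain no arrivals with probability bounded below independently of $T$. For the converse we may therefore delete their arrivals.

For a block $\mathcal B$, let $X_{\mathcal B}$ be the sum of the pulses arriving in it, and let $\chi_{\mathcal B}=1_{\mathcal B}*\phi$. Give the detector the independent observations
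$$Y_{\mathcal B}=X_{\mathcal B}/\sqrt{\chi_{\mathcal B}}+N_{\mathcal B}\quad\text{on }\{\chi_{\mathcal B}>0\},$$
where the $N_{\mathcal B}$ are independent white noises. Since $\sum\chi_{\mathcal B}\le1$, the detector can draw one more white noise $N'$ and form
$$\sum_{\mathcal B}\sqrt{\chi_{\mathcal B}}\,Y_{\mathcal B}+\Big(1-\sum_{\mathcal B}\chi_{\mathcal B}\Big)^{1/2}N' .$$
This has the law of $Y$ under both hypotheses. Thus (18), applied to the blocks, bounds $E^*(\Delta)$.

*Step 3: one block.* Take $\mathcal B=[0,L]$ at level $j$, and write $\chi=\chi_{\mathcal B}$. Define
$$e_t=\phi(\cdot-t)/\sqrt\chi,\qquad K^+=\int_0^Le_t\otimes e_t\,dt .$$
The diagonal of $K^+$ is $(1_{[0,L]}*\phi^2)/\chi\le\|\phi\|_\infty$, so $K^+$ has finite trace.

For any $\alpha'$, let $u$ be the corresponding solution of (6), and put $w=(u/a)\sqrt{\Delta\chi}$. The inner product of $w$ with a block pulse $\Delta^{-1/2}ag\,e_t$ is $gu$, and $\|w\|^2=L\Delta u^2/a^2$.

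Tilt the two block laws by $e^{\alpha'\langle w,Y_{\mathcal B}\rangle}$ and $e^{-(1-\alpha')\langle w,Y_{\mathcal B}\rangle}$, respectively. The tilts cancel in the Chernoff integral, and their normalizers give (3). Hence
$$B_j(\alpha')=L\Delta\,c_j(\alpha')+\tilde B_j(\alpha'),\tag{19}$$
where $\tilde B_j(\alpha')$ is the Chernoff function of the tilted pair at $\alpha'$.

The two tilted means are $\sqrt{\Delta\chi}$ times
$$a\lambda_dM'(\alpha'u)+\frac{\alpha'u}{a}\qquad\text{and}\qquad a\lambda^{(j)}M'(-(1-\alpha')u)-\frac{(1-\alpha')u}{a}.$$
They are equal by (6). After this common mean is subtracted, the tilted observations are $\tilde X_i+N$. Here $\tilde X_i$ is centered shot noise with covariance $\beta_{ij}(\alpha')K^+$.

The Chernoff integral is jointly concave, and the Chernoff function of $z+N$ and $z'+N$ is $\alpha'(1-\alpha')\|z-z'\|^2/2$. Take $\tilde X_0,\tilde X_1$ independent and use Jensen's inequality. This gives
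$$0\le\tilde B_j(\alpha')\le\frac{\alpha'(1-\alpha')}2\,[\beta_{0j}(\alpha')+\beta_{1j}(\alpha')]\operatorname{tr}K^+\le c\,\alpha' .\tag{20}$$
By (7), this $c$ is independent of $\alpha'$ and $\Delta$.

*Step 4: the Gaussian limit.* Let $\Delta\to\infty$ and $\alpha'\to\alpha$. Consider test functions $v$ with $v/\sqrt\chi$ bounded; these are dense. The jumps of $\langle v,\tilde X_i\rangle$ are $O(g/\sqrt\Delta)$ and occur at rate $O(\Delta)$. The tilted third moments of $g$ are bounded, by (7). So the log-characteristic function differs by $O(\Delta^{-1/2})$ from that of a Gaussian with the same variance.

The covariances are dominated by a fixed multiple of the trace-class operator $K^+$, which gives tightness. Thus $\tilde X_i$ converges weakly in $L^2$ to a Gaussian element with covariance $\beta_{ij}K^+$.

The total variation distance between $z+N$ and $z'+N$ is at most $\min\{1,\|z-z'\|\}$. By Skorokhod's representation, $\tilde X_i+N$ therefore converges in total variation. Chernoff integrals are continuous under this convergence, so $\tilde B_j(\alpha')\to\gamma_j(K^+)$. Diagonalizing the covariance gives the Gaussian value
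$$\gamma_j(K)=\tfrac12\big[d_K(\alpha\beta_{0j}+\bar\alpha\beta_{1j})-\alpha\,d_K(\beta_{0j})-\bar\alpha\,d_K(\beta_{1j})\big],$$
where $d_K(\beta)=\ln\det(\mathrm{Id}+\beta K)$.

By (18), (19), and (10) for $\Delta=0$, there is a $c'>0$ independent of $\Delta$ such that
$$\Delta[E^*(\Delta)-E_{\rm MD}]\le\sup_{\alpha'}\Big\{\frac1{\alpha'L}\sum_jp_j\tilde B_j(\alpha')-c'\Delta(\alpha-\alpha')^2\Big\}.$$
By (20), only $|\alpha'-\alpha|=O(\Delta^{-1/2})$ matters in the supremum. Hence
$$\limsup_{\Delta\to\infty}\Delta[E^*(\Delta)-E_{\rm MD}]\le\frac1{\alpha L}\sum_jp_j\gamma_j(K^+).\tag{21}$$

*Step 5: a detector.* We add a quadratic term to the correlation, in the spirit of [7] and [8]. Return to the full observation $Y$, still in rescaled time, and let $w=\sqrt\Delta\,u_j/a$ on the $j$th interval. Tilt the two laws of $Y$ by $e^{\alpha\langle w,Y\rangle}$ and $e^{-\bar\alpha\langle w,Y\rangle}$.

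In each block except the last one of each interval, take the window corresponding to $[1,L]$. A window is affected only by arrivals in its own block, so the windows are independent under each tilted law. Since $\chi=1$ on $[1,L]$, their laws are the restrictions of the tilted laws of Step 3. After centering, they converge in total variation to Gaussian laws with covariances $\mathrm{Id}+\beta_{ij}K^-$, where $K^-$ is the compression of $K^+$ to $[1,L]$.

The log-likelihood ratio between these two Gaussian laws is a quadratic form plus a constant. Clip it to $[-R,R]$, and let $\Theta_{\mathcal B}$ be its value on the centered window of block $\mathcal B$. Use the statistic
$$S=\langle w,Y\rangle+\sum_{\mathcal B}\Theta_{\mathcal B}.$$
With $\tilde{\mathbf E}_i$ denoting the tilted expectations, independence gives
$$\begin{aligned}\Omega&:=-\bar\alpha\ln\mathbf E_0e^{\alpha S}-\alpha\ln\mathbf E_1e^{-\bar\alpha S}\\&=T(\bar\alpha E_{\rm FA}+\alpha E_{\rm MD})+O(1)+\sum_{\mathcal B}\big[-\bar\alpha\ln\tilde{\mathbf E}_0e^{\alpha\Theta_{\mathcal B}}-\alpha\ln\tilde{\mathbf E}_1e^{-\bar\alpha\Theta_{\mathcal B}}\big].\end{aligned}$$
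Let $\Delta\to\infty$ and then $R\to\infty$. By convergence in total variation and then dominated convergence, each bracket at level $j$ tends to $\gamma_j(K^-)$.

Choose the threshold $\theta$ so that $e^{-\alpha\theta}\mathbf E_0e^{\alpha S}=e^{-E_{\rm FA}T}$. The Chernoff bounds give $P_{\rm FA}\le e^{-E_{\rm FA}T}$ and $-\ln P_{\rm MD}\ge(\Omega-\bar\alpha E_{\rm FA}T)/\alpha$. Therefore
$$\liminf_{\Delta\to\infty}\Delta[E^*(\Delta)-E_{\rm MD}]\ge\frac1{\alpha L}\sum_jp_j\gamma_j(K^-).\tag{22}$$

*Step 6: long blocks.* The ordered eigenvalues of $K^+$ dominate those of its compression $K^-$, and the traces differ by at most $2\|\phi\|_\infty$. Hence
$$0\le d_{K^+}(\beta)-d_{K^-}(\beta)\le2\beta\|\phi\|_\infty .$$
The operator $K^-$ is convolution with the autocorrelation of $\phi$, restricted to an interval of length $L-1$. Its symbol $|\hat\phi|^2$ is bounded and integrable. For such operators, the Kac–Murdock–Szegő theorem [20] states that $d_{K^-}(\beta)/(L-1)\to\Psi(\beta)$. As $L\to\infty$, the right-hand sides of (21) and (22) therefore both tend to $\Gamma/\alpha$. ∎
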